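# The Optimal Number of Steps for Block Sparse Recovery under Block RIP

Claude

*Autonomous unpublished manuscript*

## Abstract

Block orthogonal matching pursuit (Block OMP) recovers every block $K$-sparse signal in $K$ steps when the measurement matrix satisfies the block restricted isometry property (Block RIP) of order $K+1$ with constant $\delta<1/\sqrt{K+1}$. This constant is known to be sharp. In this paper we determine how far the number of steps can be improved for long blocks. We consider all randomized algorithms that access the matrix by multiplying vectors by its transpose, at one step per product, and by reading at most $R$ of its $M$ blocks. Let $d$ be the block length and $\ell=\ln(M/R)$. Suppose that $K$, $R/K$, $\ell/\ln K$ and $d/\ell$ are large, and that the number of rows is at least a large multiple of $\delta^{-2}K(d+\ln M)$. We prove that the optimal worst-case number of steps for exact recovery is then

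$$(1+o(1))\min_{j=1,2,\dots}\Big\{\frac Kj+(j-1)\sqrt{d\ell}\Big\}.$$

In this regime there is a sharp transition at $d=K^2/(4\ell)$. Above it by any fixed factor, no algorithm saves even one of the $K$ steps of Block OMP. Below it by any fixed factor, a polynomial-time algorithm saves a constant fraction of them.

## I. Introduction

Consider the equation $\mathbf y=\mathbf D\mathbf x$, where $\mathbf D$ is an $L\times N$ matrix and $\mathbf x$ consists of $M$ blocks of length $d$, at most $K$ of which are nonzero. Block RIP [1] is a standard condition for the recovery of such signals, and Block OMP [2] is the standard greedy algorithm. Extending the analysis of Davenport and Wakin [3], Wang, Li, Zhang and Wang [4] proved that Block OMP recovers $\mathbf x$ in $K$ steps under the Block RIP of order $K+1$ with $\delta<1/(2\sqrt K+1)$. They drew two conclusions: this condition is weaker than the corresponding one for conventional OMP, and the number of steps falls from $Kd$ to $K$.

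The limit of the first conclusion is known. Wen et al. [5] and Chen and Ge [6] showed that $\delta<1/\sqrt{K+1}$ is sufficient and sharp. Under a constant isometry bound, $O(K)$ iterations suffice for OMP [7, 8] and for hard thresholding pursuit [9] on $K$-sparse signals. These results concern particular algorithms, and they do not determine how many steps the recovery problem itself requires.

In this paper we study the second conclusion. A step of Block OMP makes one pass over the whole matrix, to compute $\mathbf D^T\mathbf r$, and otherwise uses only the selected blocks. We allow any randomized algorithm that computes products $\mathbf D^T\mathbf v$ and reads at most $R$ blocks of $\mathbf D$, and we count the products. Put

$$\ell=\ln(M/R),\qquad a=\sqrt{d\ell},\qquad \Psi(u)=\min_{j=1,2,\dots}\Big\{\frac Kj+(j-1)u\Big\}.\tag{1}$$

We work in the regime

$$K\ge C,\qquad R\ge CK,\qquad \ell\ge C\ln K,\qquad d\ge C\ell,\tag{2}$$

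where $C$ depends only on the desired relative accuracy. The main result, Theorem 3, assumes (2), $\delta<1/\sqrt{K+1}$ and $L\ge C\delta^{-2}K(d+\ln M)$. It shows that the optimal number of steps is asymptotically $\Psi(a)$, and is exactly $K$ when $d$ exceeds $K^2/(4\ell)$ by a fixed factor. Thus the step count of [4] does not depend on the block length, but its optimality does.

The formula has a simple interpretation. Random products can be stored and reused for later residuals. After $t$ of them, a block can be located without a new step once it carries a fraction $2a/t$ of the residual energy. If no block is that large, a new step finds at least about $\lceil t/(2a)\rceil$ blocks. Our algorithm makes each product serve both as a greedy step and as a new random product. The lower bound shows that no adaptive strategy does better.

Several ingredients have precedents. Randomized search for a greedy selection is used in [10], and selection by thresholding in [11]. Chains that reveal one link per query, and conditioning arguments for Gaussian matrices, are familiar from oracle lower bounds in optimization and linear algebra [12, 13]; see [14] for recent work on linear systems. The change of measure in Lemma 3 is the usual converse argument of channel coding [15]. Sharp thresholds for nonadaptive Gaussian sparse regression with binary coefficients appear in [16].

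Section II reviews the basic concepts and defines the model. Section III proves the lower bound. Section IV gives the matching algorithm and the main theorem, and Section V concludes.

*Notation:* Boldface letters denote vectors and matrices. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A standard Gaussian vector or matrix has independent $N(0,1)$ entries.

## II. Review of block sparse recovery and the cost model

### A. Block sparsity and Block RIP

Let $N=Md$. The $j$th block of $\mathbf x$ is $\mathbf x[j]\in\mathbb R^d$, and the corresponding columns form $\mathbf D[j]\in\mathbb R^{L\times d}$. For a set $\Lambda$ of blocks, $\mathbf x|_\Lambda$ and $\mathbf D_\Lambda$ are the restrictions to $\Lambda$, and $\mathbf P_\Lambda$ is the orthogonal projection onto the range of $\mathbf D_\Lambda$. The matrix has the Block RIP of order $k$ with constant $\delta$ if

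$$(1-\delta)\|\mathbf z\|^2\le\|\mathbf D\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2$$

for every $\mathbf z$ with at most $k$ nonzero blocks.

### B. Block OMP algorithm

Block OMP starts from $\Lambda=\varnothing$. While $\mathbf r=\mathbf y-\mathbf P_\Lambda\mathbf y$ is nonzero, it computes $\mathbf h=\mathbf D^T\mathbf r$ and adds to $\Lambda$ an index maximizing $\|\mathbf h[j]\|$. It then solves the least squares problem on $\Lambda$.

We use the following result [5, Corollary 2]. *Under the Block RIP of order $K+1$ with $\delta<1/\sqrt{K+1}$, Block OMP recovers every block $K$-sparse signal in at most $K$ iterations.*

### C. Steps and reads

An algorithm is given $\mathbf y$ and the parameters. It accesses $\mathbf D$ through two operations:

- a *step* submits any $\mathbf v\in\mathbb R^L$ and receives $\mathbf D^T\mathbf v$;
- a *read* submits an index $j$ and receives $\mathbf D[j]$.

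The choices may be adaptive and random. All other computation is free and uses exact real arithmetic. Block OMP uses at most $K$ steps and $K$ reads. A product $\mathbf D\mathbf z$ is available when the blocks supporting $\mathbf z$ have been read. Products with arbitrary dense $\mathbf z$ are not part of the model.

Let $Q$ be the least number for which some algorithm, using at most $Q$ steps and $R$ reads, has the following guarantee. For every $\mathbf D\in\mathbb R^{L\times N}$ with the Block RIP of order $K+1$ and constant $\delta$, and every block $K$-sparse $\mathbf x$, it outputs $\mathbf x$ with probability at least $2/3$.

### D. Two preliminary lemmas

Fix $0<\eta\le1/100$ and assume (2), with $C$ sufficiently large in terms of $\eta$. The symbol $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly under (2). Constants in $O(\cdot)$ may depend on $\eta$ but not on $C$. In particular,

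$$\ln K=o(\ell),\qquad \ell=o(a),\qquad a=o(d).$$

The function $\Psi$ is nondecreasing, and (1) gives

$$\Psi(cu)\le c\,\Psi(u)\quad(c\ge1),\qquad \Psi(a)\ge\min\{K,\sqrt{2Ka}\},\qquad \Psi(u)=K\quad(u\ge K/2).\tag{3}$$

Hence $\sqrt K=o(\Psi(a))$. The next lemma explains why $\Psi$ appears in both bounds.

**Lemma 1:** For positive integers $m$ and $p$, we have $\sum_{k=1}^m\lceil k/p\rceil\le K$ if and only if $m\le\Psi(p/2)$.

*Proof:* The sum equals

$$\sum_{i\ge0}\max\{m-ip,0\}=\max_{j\ge1}\{jm-pj(j-1)/2\}.$$

This is at most $K$ exactly when $m\le K/j+(j-1)p/2$ for every $j$. ∎

**Lemma 2** [17, 18]**:** Let $u>0$.

(a) If $\boldsymbol\xi$ is standard Gaussian and $\mathbf E$ is symmetric, then with probability at least $1-2e^{-u}$,

$$|\boldsymbol\xi^T\mathbf E\boldsymbol\xi-\operatorname{tr}\mathbf E|\le2\|\mathbf E\|_F\sqrt u+2\|\mathbf E\|u.$$

(b) If $\mathbf X$ is a $k\times t$ standard Gaussian matrix, then with probability at least $1-2e^{-u^2/2}$, every unit vector $\mathbf z$ satisfies $\big|\|\mathbf X\mathbf z\|-\sqrt k\big|\le\sqrt t+u$.

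Part (a) is stated in [17] for nonnegative eigenvalues. The same Chernoff argument covers both signs, because $\ln\mathbb Ee^{c(\xi^2-1)}\le c^2/(1-2|c|)$ for $|c|<1/2$.

## III. Lower bound on the number of steps

This section contains two lemmas and a theorem. Lemma 3 shows that a few Gaussian rows do not locate a long block. Lemma 4 reduces an adaptive algorithm to that situation, and Theorem 1 follows. Throughout the section,

$$n=\lfloor M/K\rfloor,\qquad p=\lfloor2(1-\eta)a\rfloor.$$

An *$s$-pattern* is a random unit vector $\mathbf w\in\mathbb R^{snd}$ defined as follows. Its blocks are divided into $s$ groups of $n$ blocks. One *active* block is chosen uniformly and independently in each group. Then $\mathbf w$ is drawn uniformly from the unit sphere of the $sd$ active coordinates.

**Lemma 3:** Let $1\le s\le K$ and $0\le t\le sp$. Let $\mathbf w$ be an $s$-pattern, and let $\mathbf A$ be an independent $t\times snd$ standard Gaussian matrix. Suppose a list of at most $2R$ blocks is computed from $(\mathbf A,\mathbf A\mathbf w)$ and independent randomness. For each fixed group, the list contains the active block of that group with probability $O(K^{-4})$.

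*Proof:* Extra rows can be ignored, so assume $t=sp$. Then $t\ge a$ and $t=o(sd)$.

Let $\mathbf X_1,\dots,\mathbf X_n$ be the blocks of $\mathbf A$ in the given group. Let $J$ be its active index, and put $\mathbf X=\mathbf X_J$. Collect the other active blocks of $\mathbf A$ in the $t\times(s-1)d$ matrix $\mathbf Y$. Write the active part of $\mathbf w$ as $\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian, and put

$$\mathbf z=[\mathbf X,\mathbf Y]\mathbf g,\qquad \nu=\|\mathbf g\|^2.$$

We reveal $\mathbf z$, $\nu$ and the other active indices. This only adds information, since $\mathbf A\mathbf w=\mathbf z/\sqrt\nu$. The list is now a function of $(\mathbf X_1,\dots,\mathbf X_n,\mathbf Y,\mathbf z,\nu)$ and independent randomness.

Given $J$ and the matrices, $\mathbf z$ has law $N(\mathbf 0,\boldsymbol\Sigma_1)$ with $\boldsymbol\Sigma_1=\mathbf X\mathbf X^T+\mathbf Y\mathbf Y^T$. Define a reference law $\mathbb P_0$ by keeping the law of $J$ and the matrices, and drawing independently

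$$\mathbf z\sim N(\mathbf 0,\boldsymbol\Sigma_0),\quad \boldsymbol\Sigma_0=d\mathbf I+\mathbf Y\mathbf Y^T,\qquad \nu\text{ uniform on }I=\big[sd-K^2\sqrt{sd},\ sd+K^2\sqrt{sd}\big].$$

(The list may be defined arbitrarily when $\nu\le0$.) Under $\mathbb P_0$ the list is independent of $J$, so it contains $J$ with probability at most $2R/n\le4Ke^{-\ell}$. We now bound the likelihood ratio of the true law to $\mathbb P_0$, outside an event of true probability $O(K^{-4})$.

*The covariance matrices.* Apply Lemma 2(b) to $\mathbf X^T$ and $\mathbf Y^T$ with $u=\sqrt t$. Except with probability $4e^{-t/2}$,

$$\|\mathbf X\mathbf X^T-d\mathbf I\|,\ \ \|\boldsymbol\Sigma_0-sd\,\mathbf I\|\ \le\ 4\sqrt{tsd}+4t=o(sd).\tag{4}$$

Let $\mathbf x_i$ be the $i$th row of $\mathbf X$. The squared norm of the $i$th row of $\mathbf X\mathbf X^T-d\mathbf I$ is

$$(\|\mathbf x_i\|^2-d)^2+\|\mathbf x_i\|^2V_i,\qquad V_i\sim\chi^2_{t-1}.$$

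Apply Lemma 2(a) to $\|\mathbf x_i\|^2$ and $V_i$ with $u=\ln t+4\ln K$. Since $a\le t\le Kd$, this $u$ is both $o(t)$ and $o(d)$. A union bound over the rows gives, except with probability $4K^{-4}$,

$$\|\mathbf X\mathbf X^T-d\mathbf I\|_F^2\le(1+o(1))t^2d.\tag{5}$$

Put $\mathbf E=\boldsymbol\Sigma_0^{-1/2}(\mathbf X\mathbf X^T-d\mathbf I)\boldsymbol\Sigma_0^{-1/2}$. By (4) and (5),

$$\|\mathbf E\|=o(1),\qquad \|\mathbf E\|_F^2\le(1+o(1))\frac{p^2}{d}\le\big(4(1-\eta)^2+o(1)\big)\ell.$$

*The contribution of $\mathbf z$.* Let $\mu_i$ be the eigenvalues of $\mathbf E$. Under the true law, given $J$ and the matrices, the log likelihood ratio of $\mathbf z$ is

$$\frac12\sum_i\mu_i(\xi_i^2-1)+\frac12\sum_i\big(\mu_i-\ln(1+\mu_i)\big),$$

where the $\xi_i$ are independent standard Gaussians. By Lemma 2(a), the first term is $O(\sqrt{\ell\ln K})=o(\ell)$ except with probability $2K^{-4}$. The second term is at most $(1/4+o(1))\|\mathbf E\|_F^2$. Their sum is therefore at most $((1-\eta)^2+o(1))\ell$.

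*The contribution of $\nu$.* Given $J$, the matrices and $\mathbf z$, the component of $\mathbf g$ in the kernel of $[\mathbf X,\mathbf Y]$ is still standard Gaussian. Thus $\nu$ is a constant plus a $\chi^2_{sd-t}$ variable, and its conditional density is $O((sd)^{-1/2})$. On $I$, the likelihood ratio of $\nu$ is therefore $O(K^2)$. By Chebyshev's inequality, $\nu\notin I$ has probability at most $2K^{-4}$.

Outside the exceptional events, the whole likelihood ratio is at most $e^{(1-\eta)\ell}$. So the list contains $J$ with probability at most

$$O(K^{-4})+e^{(1-\eta)\ell}\cdot4Ke^{-\ell}=O(K^{-4}).\qquad∎$$

We next construct the hard instance. Let

$$m=\lfloor\Psi(p/2)\rfloor,\qquad s_k=\lceil k/p\rceil\quad(1\le k\le m).$$

By Lemma 1, $\sum_ks_k\le K$. We can therefore reserve disjoint sets of blocks, called *levels*, with $s_kn$ blocks in level $k$.

Let $0<\varepsilon<1$ and $L\ge K$. For each $k$, draw independently an $s_k$-pattern $\mathbf w_k$, a standard Gaussian vector $\mathbf f_k\in\mathbb R^L$, and an $L\times s_knd$ standard Gaussian matrix $\mathbf Z_k$. Define

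$$\mathbf u_k=\frac{\mathbf f_k-\varepsilon\mathbf f_{k+1}}{\sqrt{1+\varepsilon^2}}\quad(k<m),\qquad \mathbf u_m=\mathbf f_m,\qquad \mathbf G_k=\mathbf Z_k(\mathbf I-\mathbf w_k\mathbf w_k^T)+\mathbf u_k\mathbf w_k^T.\tag{6}$$

Let $\mathbf G$ equal $\mathbf G_k$ on level $k$ and have independent standard Gaussian columns elsewhere. Put $\mathbf D=\mathbf G/\sqrt L$.

Let $\mathbf x$ equal $\varepsilon^{k-1}\sqrt{1+\varepsilon^2}\,\mathbf w_k$ on level $k<m$, equal $\varepsilon^{m-1}\mathbf w_m$ on level $m$, and vanish elsewhere. Then $\mathbf x$ is block $K$-sparse, and $\mathbf G\mathbf x$ telescopes to $\mathbf f_1$.

**Lemma 4:** On this random instance, an algorithm with at most $m-1$ steps and $R$ reads outputs $\mathbf x$ with probability $O(K^{-3})$.

*Proof:* We may assume that the algorithm makes exactly $m-1$ steps, with orthonormal vectors $\mathbf v_1,\dots,\mathbf v_{m-1}$. Indeed, the response to any component in the span of earlier queries is already known. We may also assume that its output has at most $K$ nonzero blocks, and that it reads these at the end. It then makes at most $2R$ reads.

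Call a read a *hit* if it reads an active block of some level $k$ when fewer than $k$ steps have been made. A correct output almost surely produces a hit in level $m$. It suffices to bound the probability of a hit, so we stop the interaction at the first one.

*Generating the instance during the interaction.* Draw the patterns and the algorithm's coins first. Call the $\mathbf f_k$ and the columns of the $\mathbf Z_k$ the *basic vectors*. Initially expose $\mathbf f_1$ and the columns outside the levels. Then proceed as follows.

- When $\mathbf v_i$ is submitted, reveal the coordinate along $\mathbf v_i$ of every unexposed basic vector. Then expose $\mathbf f_{i+1}$ and all of $\mathbf Z_i$. This determines $\mathbf G_i$.
- When an inactive block is read, expose its columns. These are the same in $\mathbf G_k$ and in $\mathbf Z_k$.

Until a hit occurs, this information and the patterns determine every response.

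By rotation invariance and induction over the operations, the following holds after $i$ steps. Given the past, the components of the unexposed basic vectors orthogonal to $\mathbf v_1,\dots,\mathbf v_i$ are independent standard Gaussians in that orthogonal complement.

We may consequently draw in advance a table of $m-1$ independent $N(0,1)$ entries for each basic vector, independently of the patterns. While the vector is unexposed, its coordinate along $\mathbf v_i$ is its $i$th table entry. When it is exposed, its remaining component is generated from fresh randomness.

Let $\bar{\mathbf f}_k$ and $\bar{\mathbf Z}_k$ be the tables. Define $\bar{\mathbf u}_k$ and $\bar{\mathbf G}_k$ from them by (6). Let $\mathbf A_k$ consist of the first $k-1$ rows of $\bar{\mathbf G}_k$.

*The information about level $k$.* Consider a step $i<k$ before any hit. When $\mathbf v_i$ is chosen, the vectors that form $\mathbf u_k$ and the active columns of $\mathbf Z_k$ are unexposed. Hence, on the unread blocks of level $k$, the response $\mathbf v_i^T\mathbf G_k$ equals row $i$ of $\mathbf A_k$. A read of an inactive block of this level before step $k$ is generated from the corresponding columns of $\mathbf A_k$ and fresh randomness.

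Now simulate the interaction using $\mathbf A_k$, all the tables $\bar{\mathbf f}_i$, the patterns and tables of the other levels, and independent randomness. Treat every read in level $k$ as inactive. Stop just before step $k$, at a hit in another level, or at termination. Let $\mathcal L_k$ be the list of blocks of level $k$ read in this simulation.

The simulation agrees with the real interaction until the first hit. If that hit is in level $k$, then $\mathcal L_k$ contains an active block.

Since $\bar{\mathbf u}_k$ is standard Gaussian and independent of $(\mathbf w_k,\bar{\mathbf Z}_k)$, the matrix $\mathbf A_k$ is standard Gaussian and independent of $\mathbf w_k$. The vector $\mathbf A_k\mathbf w_k$ consists of the first $k-1$ entries of $\bar{\mathbf u}_k$. Given this vector, the other inputs of the simulation are independent of $(\mathbf A_k,\mathbf w_k)$.

Thus $\mathcal L_k$ is a list of the kind considered in Lemma 3, with $t=k-1\le s_kp$. There are at most $K$ groups in all levels together, so a hit has probability $O(K^{-3})$. ∎

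It remains to check the Block RIP. We allow any order and any constant, so that strengthening this hypothesis cannot remove the lower bound.

**Theorem 1:** Assume (2) with $C=C(\eta)$ sufficiently large. Let $0<\delta<1$, $K<K'\le M$ and $L\ge C_0\delta^{-2}K'(d+\ln M)$, where $C_0$ is an absolute constant. Suppose an algorithm with at most $R$ reads recovers every block $K$-sparse signal with probability at least $2/3$, for every $L\times N$ matrix with the Block RIP of order $K'$ and constant $\delta$. Then its worst-case number of steps is at least $(1-2\eta)\Psi(a)$. If $2(1-\eta)a\ge K$, that number is at least $K$.

*Proof:* Take $\varepsilon=\delta/8$ in (6). Given the patterns, the rows of $\mathbf G$ are independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors. The covariance within each level is the identity. Between levels $k$ and $k+1$ it is $c_k\mathbf w_k\mathbf w_{k+1}^T$ with $|c_k|\le\varepsilon$, and all other cross covariances vanish. Hence $\|\boldsymbol\Sigma-\mathbf I\|\le\delta/4$.

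For a set $T$ of $K'$ blocks, $\mathbf G_T$ is a standard Gaussian matrix times the square root of the corresponding principal submatrix of $\boldsymbol\Sigma$. Apply Lemma 2(b) with $u=\delta\sqrt L/8$, and take a union bound over at most $M^{K'}$ sets. With probability at least $0.99$, the squared singular values of every $\mathbf D_T$ lie in

$$[(1-\delta/4)^3,(1+\delta/4)^3]\subseteq[1-\delta,1+\delta].$$

The algorithm therefore succeeds on the random instance with probability at least $0.66$. By Lemma 4, it needs at least $m=\lfloor\Psi(p/2)\rfloor$ steps. By (3), $m\ge(1-2\eta)\Psi(a)$. If $2(1-\eta)a\ge K$, then $p\ge K$ and $m=K$. ∎

## IV. Analysis of a matching algorithm using Block RIP

In this section $\mathbf D$ is any matrix with the Block RIP of order $K+1$ and constant $\delta\le1/\sqrt K$. We first state the algorithm. Lemmas 5 and 6 analyze the selections it is meant to make, and Lemma 7 analyzes the test that finds them. Theorem 2 combines these, and Theorem 3 is the main conclusion.

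Put $t_0=\lceil\sqrt K\rceil$ and $\lambda=\sqrt{3aK/\eta}$. Let $\mathbf g_1,\mathbf g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^L$. The first $t_0$ steps provide the numbers

$$\tau_j=\frac1{t_0}\sum_{i\le t_0}\|\mathbf D[j]^T\mathbf g_i\|^2.$$

Suppose $\mathbf D^T\mathbf f$ is known. To *screen with* $\mathbf f$ means to flag and read every block $j$ with

$$\|\mathbf D[j]^T\mathbf f\|^2-\tau_j\ge(2+3\eta)a.\tag{7}$$

---

**Algorithm 1 Block pursuit with reused correlations**

---

**input:** measurements $\mathbf y$, access to $\mathbf D$

**initialize:** $\Lambda=\varnothing$ and $t=t_0$; for $i\le t_0$, put $\mathbf e_i=\mathbf 0$ and $\mathbf v_i=\mathbf g_i$, and store $\mathbf D^T\mathbf v_i$

**while** $\mathbf r=\mathbf y-\mathbf P_\Lambda\mathbf y\ne\mathbf 0$

1. Put $\mathbf e=\mathbf r/\|\mathbf r\|$ and $\boldsymbol\xi=(\langle\mathbf g_i,\mathbf e\rangle)_{i\le t}$. Using the stored products, screen with $\mathbf f=\sum_{i\le t}\xi_i\mathbf v_i/\|\boldsymbol\xi\|$.

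2. Let $H$ be the set of flagged blocks with $\|\mathbf D[j]^T\mathbf e\|^2\ge(2+5\eta)a/t$. If $H\ne\varnothing$, add $H$ to $\Lambda$ and begin the next iteration.

3. Otherwise increase $t$ by one, and put $\mathbf e_t=\mathbf e$ and $\mathbf v_t=\mathbf g_t+\lambda\mathbf e_t$. Make one step to obtain $\mathbf D^T\mathbf v_t$, store it, and screen with $\mathbf f=\mathbf v_t$.

4. Add to $\Lambda$ the set $J$ of flagged blocks with $\|\mathbf D[j]^T\mathbf e\|^2\ge\eta/K$.

**end**

**output:** the least squares solution on $\Lambda$

---

The algorithm aborts if it would exceed $K$ iterations, $R$ reads or $(1+6\eta)\Psi(a)$ steps. An iteration that reaches line 3 is called *paid*.

Let $\Omega$ be the block support of $\mathbf x$, and put $b=\lceil36/\eta\rceil+2$ and $\Delta=2b\delta$. For large $K$ we have $\Delta\le1/2$ and $4\Delta^2\le\delta$. The following lemma is a version of [4, Lemma 3] for sets of blocks.

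**Lemma 5:** If $T$ and $\Gamma$ are disjoint, $|T|\le(b-1)K$ and $|\Gamma|\le K$, then

$$\|\mathbf P_T\mathbf D_\Gamma\|\le2\Delta.\tag{8}$$

Suppose $|\Lambda\cup\Omega|\le(b-1)K$. Let $\tilde{\mathbf x}$ be $\mathbf x$ with the blocks in $\Lambda$ set to zero, and let $\mathbf r=\mathbf y-\mathbf P_\Lambda\mathbf y$. Then $\mathbf D_\Lambda$ is injective, and for every $\Gamma$ with $|\Gamma|\le K$,

$$(1-2\delta)\|\tilde{\mathbf x}\|^2\le\|\mathbf r\|^2\le(1+\delta)\|\tilde{\mathbf x}\|^2,\qquad \|(\mathbf D^T\mathbf r-\tilde{\mathbf x})|_\Gamma\|\le6\delta\|\mathbf r\|.\tag{9}$$

*Proof:* For an integer $c\ge1$, split a set $S$ of at most $cK$ blocks into $2c$ parts of size at most $\lceil K/2\rceil$. Any two parts contain at most $K+1$ blocks together. Each of the resulting submatrices of $\mathbf D_S^T\mathbf D_S-\mathbf I$ therefore has norm at most $\delta$. It follows that $\mathbf D$ has the Block RIP of order $cK$ with constant $2c\delta$.

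Taking $c=b$ gives the injectivity, and also $\|\mathbf P_T\mathbf D_\Gamma\|\le\Delta/\sqrt{1-\Delta}\le2\Delta$.

We have $\mathbf r=\mathbf D\tilde{\mathbf x}-\mathbf P_\Lambda\mathbf D\tilde{\mathbf x}$, and (8) gives $\|\mathbf P_\Lambda\mathbf D\tilde{\mathbf x}\|^2\le\delta\|\tilde{\mathbf x}\|^2$. This proves the first part of (9).

Both $\mathbf D^T\mathbf r$ and $\tilde{\mathbf x}$ vanish on $\Lambda$, so for the second part we may assume $\Gamma\cap\Lambda=\varnothing$. Then

$$(\mathbf D^T\mathbf r-\tilde{\mathbf x})|_\Gamma=(\mathbf D^T\mathbf D\tilde{\mathbf x}-\tilde{\mathbf x})|_\Gamma-(\mathbf P_\Lambda\mathbf D_\Gamma)^T\mathbf P_\Lambda\mathbf D\tilde{\mathbf x}.$$

By the case $c=2$ and (8), its norm is at most $(4\delta+4\Delta^2)\|\tilde{\mathbf x}\|\le6\delta\|\mathbf r\|$. ∎

Define the *reference run* by deleting the word "flagged" from lines 2 and 4 and removing the abort rule. Its sets $\Lambda$, its residuals and its counters $t$ do not depend on the $\mathbf g_i$. This is what permits the same random vectors to be reused.

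**Lemma 6:** The reference run outputs $\mathbf x$ after at most $K$ iterations, of which at most $(1+5\eta)\Psi(a)$ are paid. Throughout the run, $|\Lambda\cup\Omega|\le(b-1)K$ and

$$\|[\mathbf e_1,\dots,\mathbf e_t]\|^2\le3.\tag{10}$$

*Proof:* We show by induction that each iteration adds at least one new block of $\Omega$ and at most $36/\eta$ other blocks. This gives the bound on $|\Lambda\cup\Omega|$, so Lemma 5 applies throughout. It also gives $t\le t_0+K\le2K$.

Rescale so that the current residual has norm one, and put $\mathbf h=\mathbf D^T\mathbf r$. For $j\notin\Omega$, (9) gives $\|\mathbf h[j]\|^2\le36/K<2a/t$. Hence $H\subseteq\Omega\setminus\Lambda$.

Now consider a paid iteration. Any $\Gamma\subseteq J\setminus\Omega$ with $|\Gamma|\le K$ satisfies $|\Gamma|\eta/K\le36/K$. Since $K$ is large, this gives $|J\setminus\Omega|\le36/\eta$.

By (9), $\|\mathbf h|_\Omega\|\ge1-7\delta$. Also $\|\mathbf h|_{\Omega\setminus J}\|^2\le\eta$. Therefore

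$$\|\mathbf h|_{\Omega\cap J}\|^2\ge1-2\eta,\tag{11}$$

which completes the induction. By (9), the run ends exactly when $\Omega\subseteq\Lambda$, and the least squares solution is then $\mathbf x$.

At the start of the $k$th paid iteration we have $t\ge k$ and $H=\varnothing$. Thus every block satisfies $\|\mathbf h[j]\|^2<(2+5\eta)a/k$. By (11), the iteration adds at least $\lceil k/p'\rceil$ blocks of $\Omega$, where

$$p'=\left\lceil\frac{(2+5\eta)a}{1-2\eta}\right\rceil\le2(1+5\eta)a.$$

Lemma 1 and (3) give the stated number of paid iterations.

Finally, after a paid iteration the unselected part of $\mathbf x$ has norm at most $\sqrt\eta+6\delta$. So each paid iteration at least halves the residual norm. If $\mathbf r'$ is a later residual than $\mathbf r$, then $\langle\mathbf r,\mathbf r'\rangle=\|\mathbf r'\|^2$, because the projections are nested. Consequently $|\langle\mathbf e_i,\mathbf e_k\rangle|\le2^{-|i-k|}$. The absolute row sums of the Gram matrix are at most $3$, which proves (10). ∎

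We next describe the screening vectors in the reference run. In line 3,

$$\mathbf f\sim N(\mathbf q,\mathbf I),\qquad \mathbf q=\lambda\mathbf e.\tag{12}$$

In line 1, the components of the $\mathbf g_i$ orthogonal to $\mathbf e$ are independent of the standard Gaussian vector $\boldsymbol\xi$. Thus, conditionally on $\boldsymbol\xi$,

$$\mathbf f\sim N(\mathbf q,\mathbf I-\mathbf e\mathbf e^T),\qquad \mathbf q=\|\boldsymbol\xi\|\mathbf e+\frac{\lambda}{\|\boldsymbol\xi\|}\sum_{i\le t}\xi_i\mathbf e_i.\tag{13}$$

**Lemma 7:** Fix a screening in the reference run and a block $j$, and put $\boldsymbol\mu=\mathbf D[j]^T\mathbf q$. Then

$$\mathbb P\big(j\text{ is flagged and }\|\boldsymbol\mu\|^2\le\eta a\big)\le K^{-2}e^{-\ell},$$

$$\mathbb P\big(j\text{ is not flagged and }\|\boldsymbol\mu\|^2\ge(2+4\eta)a\big)\le K^{-3}.$$

*Proof:* In case (13), condition on $\boldsymbol\xi$. In both cases $\mathbf D[j]^T\mathbf f\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\|\boldsymbol\Sigma\|\le1+\delta$ and $\operatorname{tr}\boldsymbol\Sigma$ is within $2$ of $\|\mathbf D[j]\|_F^2$. Apply Lemma 2(a) to the centered part and the Gaussian tail bound to the cross term. Except with probability $4e^{-u}$,

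$$\Big|\|\mathbf D[j]^T\mathbf f\|^2-\operatorname{tr}\boldsymbol\Sigma-\|\boldsymbol\mu\|^2\Big|\le2(1+\delta)(\sqrt{du}+u)+4\|\boldsymbol\mu\|\sqrt u.\tag{14}$$

Separately, Lemma 2(a) gives, except with unconditional probability $2e^{-2\ell}$,

$$\big|\tau_j-\|\mathbf D[j]\|_F^2\big|=O(a/\sqrt{t_0}+\ell)=o(a).$$

We combine these estimates by a union bound, so their dependence is immaterial.

If $\|\boldsymbol\mu\|^2\le\eta a$, take $u=(1+\eta)\ell$ in (14). The left side of (7) is then at most

$$\big(\eta+2\sqrt{1+\eta}+o(1)\big)a<(2+3\eta)a.$$

If $\|\boldsymbol\mu\|^2\ge(2+4\eta)a$, take $u=4\ln K$. The left side of (7) is then at least $(1-o(1))\|\boldsymbol\mu\|^2-o(a)>(2+3\eta)a$.

The exceptional probabilities satisfy the stated bounds because $\ell\ge C\ln K$. ∎

**Theorem 2:** Assume (2) with $C=C(\eta)$ sufficiently large. Let $\mathbf D$ have the Block RIP of order $K+1$ with $\delta\le1/\sqrt K$. For each block $K$-sparse $\mathbf x$, Algorithm 1 outputs $\mathbf x$ with probability $1-O(1/K)$. It uses at most $(1+6\eta)\Psi(a)$ steps, at most $R$ reads, and polynomially many arithmetic operations.

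*Proof:* By Lemma 6 and $t_0=o(\Psi(a))$, the reference run respects the limits on steps and iterations. We show that, with probability $1-O(1/K)$, every block it adds is flagged at that time, and at most $R$ distinct blocks are flagged. On this event, induction over the iterations shows that Algorithm 1 coincides with the reference run.

Since $t\ge\sqrt K$, Lemma 2(a) gives $\|\boldsymbol\xi\|^2=(1+o(1))t$ in every iteration, except with probability $O(K^{-2})$. We include this event in the failure probability.

*The added blocks are flagged.* A block added in line 4 has $\|\boldsymbol\mu\|^2\ge\lambda^2\eta/K=3a$, by (12).

Consider a block $j$ added in line 2. Let $\boldsymbol\theta$ be the unit vector in the direction of $\mathbf D[j]^T\mathbf e$, and put $\mathbf z=\mathbf D[j]\boldsymbol\theta$. These vectors are not random. By (13),

$$\|\boldsymbol\mu\|\ge\langle\boldsymbol\mu,\boldsymbol\theta\rangle=\|\boldsymbol\xi\|\,\|\mathbf D[j]^T\mathbf e\|+\frac{\lambda}{\|\boldsymbol\xi\|}\sum_{i\le t}\xi_i\langle\mathbf z,\mathbf e_i\rangle.\tag{15}$$

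The first term is at least $(1-o(1))\sqrt{(2+5\eta)a}$. The second vanishes if no iteration has yet been paid.

Otherwise, let $\Lambda'$ be the selected set at the start of the latest paid iteration. The normalized residual of that iteration is $\mathbf e_t$. Every $\mathbf e_i$ with $i\le t$ lies in the orthogonal sum of the range of $\mathbf D_{\Lambda'}$ and the line through $\mathbf e_t$.

Block $j$ is not in $\Lambda'$ and was not selected in that iteration. So (8) and (10) give

$$\sum_{i\le t}\langle\mathbf z,\mathbf e_i\rangle^2\le3\big(\|\mathbf P_{\Lambda'}\mathbf z\|^2+\langle\mathbf z,\mathbf e_t\rangle^2\big)\le3\Big(4\Delta^2+\frac\eta K\Big)=O(1/K).$$

The sum in (15) is therefore a centered Gaussian variable of variance $O(1/K)$. Except with probability $2K^{-3}$, the second term of (15) has absolute value

$$O\Big(\lambda\sqrt{\frac{\ln K}{Kt}}\Big)=O\Big(\sqrt{\frac{a\ln K}{t}}\Big)=o(\sqrt a).$$

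Hence $\|\boldsymbol\mu\|^2\ge(2+4\eta)a$. At most $bK$ blocks are added in total. By Lemma 7, all of them are flagged except with probability $O(K^{-2})$.

*Few blocks are flagged.* In every screening, $\mathbf q$ lies in the range of $\mathbf D_{\Lambda\cup\Omega}$. By (10), (12) and (13), $\|\mathbf q\|\le3\lambda$.

Call $j\notin\Lambda\cup\Omega$ *exceptional* if $\|\mathbf D[j]^T\mathbf q\|^2>\eta a$. By (8), a set $\Gamma$ of at most $K$ exceptional blocks satisfies

$$|\Gamma|\eta a\le36\Delta^2\lambda^2=O(a).$$

Each of the at most $2K$ screenings thus has $O(1)$ exceptional blocks. Together with $\Omega$ and the final set $\Lambda$, these account for $O(K)\le R/2$ reads.

By Lemma 7, the expected number of all other flags is at most

$$2K\cdot MK^{-2}e^{-\ell}=2R/K.$$

By Markov's inequality, their number exceeds $R/2$ with probability at most $4/K$.

Each iteration consists of linear combinations, norm computations and a least squares problem, so the arithmetic cost is polynomial. ∎

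Combining the two bounds gives the main result.

**Theorem 3:** For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Suppose that (2) holds, $0<\delta<1/\sqrt{K+1}$ and $L\ge C\delta^{-2}K(d+\ln M)$. Then

$$(1-\gamma)\,\Psi(\sqrt{d\ell})\le Q\le(1+\gamma)\,\Psi(\sqrt{d\ell}).$$

Moreover,

$$Q=K\quad\text{if }d\ge(1+\gamma)\frac{K^2}{4\ell},\qquad\qquad Q\le\Big(1-\frac\gamma8\Big)K\quad\text{if }d\le(1-\gamma)\frac{K^2}{4\ell}.$$

*Proof:* Apply Theorems 1 and 2 with $\eta=\gamma/100$ and $K'=K+1$. This gives the first assertion.

If $d\ge(1+\gamma)K^2/(4\ell)$, then $2(1-\eta)a\ge K$, so Theorem 1 gives $Q\ge K$. Block OMP gives $Q\le K$.

If $d\le(1-\gamma)K^2/(4\ell)$, the choice $j=2$ in (1) gives $\Psi(a)\le K/2+a\le(1-\gamma/4)K$. Theorem 2 then gives $Q\le(1-\gamma/8)K$. ∎

Theorem 3 covers both the condition of [4] and the sharp condition of [5, 6]. For $\delta$ of order $K^{-1/2}$, the required number of rows is of order $K^2(d+\ln M)$. Under (2) this is far below $N=Md$, so the lower bound applies to highly underdetermined systems.

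The function $\Psi$ is piecewise linear, with breakpoints at $a=K/(j(j+1))$ for $j=1,2,\dots$. The breakpoint $a=K/2$ is where Block OMP ceases to be optimal. When $d\ell/K^2\to0$, the formula becomes

$$Q=(2+o(1))\,K^{1/2}(d\ell)^{1/4}.$$

The signals in the lower bound have exponentially large dynamic range. They are admissible because the guarantees of [4, 5] apply to all block $K$-sparse signals. We make no claim for signals of bounded dynamic range, for parameters outside (2), or for algorithms that also multiply $\mathbf D$ by arbitrary dense vectors.

## V. Conclusion

We have studied the number of products with $\mathbf D^T$ needed for exact block sparse recovery when at most $R$ blocks may be read. For long blocks as in (2), sufficiently many rows, and the Block RIP of order $K+1$ with $\delta<1/\sqrt{K+1}$, this number is asymptotically $\min_j\{K/j+(j-1)\sqrt{d\ln(M/R)}\}$. In this regime, the $K$ steps of Block OMP are exactly optimal among randomized algorithms once $d$ exceeds $K^2/(4\ln(M/R))$ by a fixed factor. When $d$ is smaller by a fixed factor, Algorithm 1 needs fewer steps than Block OMP in the worst case and attains the optimal leading constant.
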